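# Straightening laws and strictly convex thresholding for multiphase segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berkels showed that a quadratic term makes the relaxed 2-phase segmentation problem strictly convex, while one fixed threshold still yields a global minimizer. We study when this is possible for any finite number of phases. The criterion is a weak form of submodularity, which we call a straightening law. If it holds, an explicit strictly convex functional and a fixed threshold give a global minimizer for all data of the model, on finite domains and, for metric surface tensions, in the continuum. This covers submodular energies on arbitrary finite lattices and on modular semilattices. Conversely, take a finitely generated class of energies, closed under sums and partial minimization, whose data terms have nonempty interior and can single out each phase. If some $C^1$ strictly convex penalty on the standard relaxation and some pointwise rounding are exact for this class, then it has a straightening law. There are tractable classes without one, and for these we prove a thresholding theorem for data with a margin. The simplex constraint is kept throughout.

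## 1 Introduction

A convex relaxation solves a segmentation problem only if its minimizer can be turned into an optimal partition. For two phases, Berkels [1] achieved this with a strictly convex functional, namely the usual relaxation plus a quadratic term. Its minimizer is unique, and the energy gap controls the distance to it. The quadratic term changes the minimizer considerably, yet the thresholded result stays optimal, however large the weight of that term is. The multiphase functional in [1] is convex only in each level set function separately and carries no such guarantee.

Our aim is to find the multiphase models for which the 2-phase mechanism works. Theorem 1 shows that a straightening law is sufficient. Theorem 2 shows that it is also necessary, even if the penalty and the rounding may be chosen freely. This converse concerns finitely generated models with sufficiently rich data terms and their standard relaxation, and it requires exactness to persist when terms are merged or variables are eliminated. Theorem 3 treats the remaining tractable models with such data terms, under a margin condition.

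### 1.1 Related work

Chan, Esedoḡlu and Nikolova [2] solved the 2-phase problem by thresholding a convex relaxation. The strictly convex version in [1] rests on a theorem of Chambolle [3], and it is the basis of the a posteriori estimates in [4].

The discrete counterpart is Fujishige's minimum norm point theorem, which is available for distributive lattices and for bisubmodular functions [5]. Bach [6] treats products of chains in level set variables. For modular lattices, Hamada and Hirai [7] use a quadratically perturbed Lovász extension on a nonlinear space. We are not aware of a thresholding theorem of this type for general lattices, or of any converse.

Exact relaxations are known for ordered phases [8] and, by Bae and Tai [9], for the 4-phase model of Vese and Chan [10] with submodular data. For general metric surface tensions we use the relaxation of Chambolle, Cremers and Pock [11], for which Lellmann, Lenzen and Schnörr [12] prove an approximate coarea formula.

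Kolmogorov, Thapper and Živný [13] characterize the discrete models whose linear relaxation has the correct optimal value. Thapper and Živný [14] show that all other finite-valued models are NP-hard. Our question is finer, and Example 2 shows that its answer is different. From this theory we borrow fractional polymorphisms, their construction by linear programming duality, and the orientation of pairs of labels [14, 15]. The monotonicity argument in Lemma 5 is in the spirit of Topkis [16]. The name of our criterion comes from the analogous rule in commutative algebra [17].

## 2 Convex global multiphase minimization

Let $L$ be a set of $K\ge2$ labels. A *model* $\Gamma$ is a set of terms $\phi:L^r\to\mathbb R$, where $r$ may vary. An *instance* on a finite set $V$ is a finite sum

$$I(\ell)=\sum_j w_j\,\phi_j\big(\ell(x_{j1}),\dots,\ell(x_{jr_j})\big),\qquad \ell:V\to L,$$

with $w_j\ge0$ and $\phi_j\in\Gamma$. The *closure* $\langle\Gamma\rangle$ consists of all functions obtained from instances by minimizing over some (possibly none) of the variables and adding a constant. Its unary members, the *data terms*, form a convex cone $H\subset\mathbb R^L$.

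We call $\Gamma$ *regular* if $H$ has interior points and every label $a$ is the unique minimizer of some $h_a\in H$. After a small perturbation, we may take $h_a\in\operatorname{int}H$. In a regular model, fixing a variable to $a$ preserves $\langle\Gamma\rangle$: add a large multiple of $h_a-h_a(a)$ and minimize over that variable.

Let $\Delta$ be the simplex of probability vectors on $L$, and identify $a$ with $\delta_a$. The *standard relaxation* $\hat I$ replaces each term by

$$\hat\phi(\mu_1,\dots,\mu_r):=\min\{\mathbb E_\pi\phi\;:\;\pi\text{ is a coupling of }\mu_1,\dots,\mu_r\}.$$

A *minorant* of $\phi$ is a tuple $p=(p_1,\dots,p_r)$ of unary functions with $\sum_i p_i(a_i)\le\phi(a)$ on $L^r$. By duality, $\hat\phi$ is the maximum of $\sum_i\langle p_i,\mu_i\rangle$ over finitely many minorants. We call $p$ *tight* at the points where it attains $\hat\phi$.

**Definition 1.** Let $Q\in C^1(\Delta)$ be strictly convex and let $T:\Delta\to L$ be any map. The pair $(Q,T)$ is *exact* for $\Gamma$ if, for every instance $I$ of $\langle\Gamma\rangle$, the minimizer $\mu$ of

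$$\hat I(\mu)+\sum_{x\in V}Q(\mu(x))$$

yields a minimizer $T\circ\mu$ of $I$.

When the labels are numbered $1,\dots,K$, we write $\wedge,\vee$ for minimum and maximum. Operations act on tuples componentwise.

**Definition 2.** A *straightening law* for $\Gamma$ consists of a numbering of $L$, a reflexive symmetric relation $A\subset L^2$ of *compatible* pairs, and a random operation $g:L^2\to L$, such that:

- **(S1)** $\mathbb E\,\phi(g(a,b))\le\frac12(\phi(a)+\phi(b))$ for all $\phi\in\Gamma$ and all tuples $a,b$.
- **(S2)** The restriction $g|_A$ has the distribution $\frac12(\delta_\wedge+\delta_\vee)$.
- **(S3)** If $(a,b)\notin A$, then $g(a,b)<a\wedge b$ with positive probability.

Thus compatible pairs are sorted, and any other pair has some chance of producing a smaller label. Condition (S1) says that $g$ is a fractional polymorphism. It survives sums and partial minimization, so it holds on all of $\langle\Gamma\rangle$.

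Our positive results apply to the energy

$$E_{\mathrm{MS}}[\ell]:=\int_\Omega f(x,\ell(x))\,\mathrm dx+J[\ell],\qquad f\in L^1(\Omega;\mathbb R^L),\quad f(x,\cdot)\in H\text{ a.e.},\tag{1}$$

in either of two settings.

- *Discrete:* $\Omega$ is finite, $\mathrm dx$ is counting measure, and $J=\hat I$ for an instance $I$ of $\langle\Gamma\rangle$.
- *Continuous:* $\Omega\subset\mathbb R^n$ is open and bounded, $\sigma\in\langle\Gamma\rangle$ is a metric, and
$$J[\mu]=\sup\Big\{\int_\Omega\sum_a\mu_a\operatorname{div}\xi_a\,\mathrm dx:\ \xi_a\in C_c^1(\Omega;\mathbb R^n),\ |\xi_a-\xi_b|\le\sigma(a,b)\Big\}.$$

In the continuous setting, $J$ is convex, lower semicontinuous in $L^1$, and finite precisely on $BV$. There it equals $\int_\Omega N(D\mu)$, where

$$N(Z):=\max\Big\{\sum_a\xi_a\cdot Z_a:\ |\xi_a-\xi_b|\le\sigma(a,b)\Big\}\qquad\Big(\sum_a Z_a=0\Big).$$

On partitions it is the area of the interfaces, weighted by $\sigma$; see [11, 12].

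Given a numbering, the level set variables and thresholds of $\mu\in\Delta$ are

$$u_k(\mu):=\sum_{a>k}\mu_a\quad(1\le k<K),\qquad T_t\mu:=1+\#\{k:u_k(\mu)>t\}\quad(0\le t<1).$$

For uniformly distributed $t$, the label $T_t\mu$ has distribution $\mu$. Given a random operation $g$, let $m(a,b)\in\Delta$ be the distribution of $g(a,b)$, and put

$$q\mu:=\sum_{a,b}\mu_a\mu_b\,m(a,b),\qquad d_h(a,b):=\tfrac12\big(h(a)+h(b)\big)-\langle h,m(a,b)\rangle .$$

Then

$$\langle h,\mu-q\mu\rangle=\sum_{a,b}\mu_a\mu_b\,d_h(a,b).\tag{2}$$

**Lemma 1.** *Suppose that a numbering, a reflexive symmetric relation $A$ and a random operation $g$ satisfy (S1) and the following conditions.*

- **(C1)** *$m(a,b)=\frac12(\delta_a+\delta_b)$ on $A$. Moreover, $\phi(a\wedge b)+\phi(a\vee b)\le\phi(a)+\phi(b)$ for $\phi\in\langle\Gamma\rangle$ whenever all $(a_i,b_i)\in A$.*
- **(C2)** *Some $h\in\mathbb R^L$ has $d_h>0$ outside $A$.*

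*Then the iterates $q^j$ converge pointwise to a Borel map $R:\Delta\to\Delta$. In both settings, every measurable $\mu:\Omega\to\Delta$ satisfies*

$$J[R\mu]\le\int_0^1J[T_tR\mu]\,\mathrm dt\le J[\mu].\tag{3}$$

*Proof.* By (C1), (C2) and (2), there is a constant $C$ with

$$\|q\mu-\mu\|_1\le2\sum_{(a,b)\notin A}\mu_a\mu_b\le C\langle h,\mu-q\mu\rangle .$$

Along the iterates the right-hand side telescopes. Hence they converge, and the labels in the support of the limit are pairwise compatible.

Applying $g$ to two independent samples of an optimal coupling shows $\hat\phi(q\mu_1,\dots,q\mu_r)\le\hat\phi(\mu_1,\dots,\mu_r)$. By continuity the same holds for $R$.

Among the optimal couplings of $R\mu_1,\dots,R\mu_r$, choose one that maximizes $\mathbb E(\sum_i a_i)^2$. Suppose it charges two tuples $a,b$ that are not ordered componentwise. Moving equal mass from them to $a\wedge b$ and $a\vee b$ keeps the marginals, does not raise the cost, and increases this expectation, which is impossible. So the support is a chain, and the coupling is the distribution of $(T_tR\mu_i)_i$. Therefore

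$$\int_0^1\phi(T_tR\mu_1,\dots,T_tR\mu_r)\,\mathrm dt\le\hat\phi(\mu_1,\dots,\mu_r).\tag{4}$$

The first inequality in (3) is Jensen's inequality. In the discrete setting, the second follows by summing (4).

In the continuous setting, Kantorovich duality gives $\hat\sigma(\mu,\mu')=\|\mu-\mu'\|_\sigma$, where $\|z\|_\sigma$ is the maximum of $\langle p,z\rangle$ over all 1-Lipschitz functions $p$ on $(L,\sigma)$. For a unit vector $e$, the total variation of $D_e\mu$ in this norm is

$$V_e[\mu]=\lim_{s\downarrow0}\frac1s\int_{\{\operatorname{dist}(x,\partial\Omega)>s\}}\|\mu(x+se)-\mu(x)\|_\sigma\,\mathrm dx .$$

By (4) and Fatou's lemma, $\int_0^1V_e[T_tR\mu]\,\mathrm dt\le V_e[\mu]$.

Let $\lambda$ be the uniform measure on the sphere, normalized by $\int|e\cdot v|\,\mathrm d\lambda(e)=|v|$. On partitions we have $\int V_e\,\mathrm d\lambda=J$, so it remains to show $\int V_e[\mu]\,\mathrm d\lambda\le J[\mu]$. Given $Z$, choose measurably a 1-Lipschitz $p(e)$ that attains $\|(Z_a\cdot e)_a\|_\sigma$. The vectors $\xi_a=\int p_a(e)\,e\,\mathrm d\lambda$ satisfy $|\xi_a-\xi_b|\le\sigma(a,b)$. Hence $\int\|(Z_a\cdot e)_a\|_\sigma\,\mathrm d\lambda\le N(Z)$. Apply this to the density $Z=D\mu/|D\mu|$ and integrate. □

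## 3 Strictly convex global multiphase minimization

Let $\gamma\in L^1(\Omega)$ be positive a.e., let $\omega_1,\dots,\omega_{K-1}>0$ and $c\in[0,1)$. For $\mu:\Omega\to\Delta$ we consider

$$E[\mu]:=\int_\Omega\langle f,\mu\rangle+\frac\gamma2\sum_{k=1}^{K-1}\omega_k\big(u_k(\mu)-c\big)^2\,\mathrm dx+J[\mu].\tag{5}$$

This functional is strictly convex and lower semicontinuous on a bounded closed convex subset of $L^2$, so it has a unique minimizer. We write $\rho(a):=\sum_{k<a}\omega_k$ and

$$G_\mu(a):=\sum_{k<a}\omega_k\big(u_k(\mu)-c\big).$$

Thus $\gamma G_\mu$ is the gradient of the quadratic term.

*Remark 1.* For $K=2$, $c=\frac12$ and $\gamma\omega_1=2(f_1+f_2)$, the functional (5) is that of [1] up to a constant; see [1, Remark 5].

**Lemma 2.** *Assume the hypotheses of Lemma 1, and let $\mu$ minimize (5). Suppose that, for a.e. $x$, the function $d_{f+\gamma G_\mu}$ is nonnegative, and positive on all incompatible pairs in the support of $\mu(x)$. Then, for every $t\in[0,1)$, the labeling $T_t\mu$ minimizes*

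$$E_{\mathrm{MS}}[\ell]+(t-c)\int_\Omega\gamma\,\rho(\ell)\,\mathrm dx .\tag{6}$$

*Proof.* Put $\tilde f:=f+\gamma G_\mu$. Varying $\mu$ along segments and using the convexity of $J$, we see that $\mu$ also minimizes

$$F[\mu']:=\int_\Omega\langle\tilde f,\mu'\rangle\,\mathrm dx+J[\mu'].$$

By (2), $\langle\tilde f,R\mu\rangle\le\langle\tilde f,q\mu\rangle\le\langle\tilde f,\mu\rangle$ a.e. By (3) and minimality, equality holds a.e. Using (2) again, the support of $\mu(x)$ contains no incompatible pair, so $R\mu=\mu$.

Now (3) gives $\int_0^1F[T_t\mu]\,\mathrm dt\le F[\mu]$, so $T_t\mu$ minimizes $F$ for a.e. $t$. As in [1, Theorem 1], lower semicontinuity extends this to every $t\in[0,1)$, because $T_s\mu\to T_t\mu$ pointwise as $s\downarrow t$.

Finally, (6) equals

$$F[\ell]-\int_\Omega\gamma\sum_{k<\ell(x)}\omega_k\big(u_k(\mu)-t\big)\,\mathrm dx .$$

The choice $\ell=T_t\mu$ includes exactly the positive summands. It therefore minimizes both parts of this expression. □

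**Theorem 1.** *Let $\Gamma$ be any model with a straightening law, and let $\theta$ be the smallest positive entry of the vectors $m(a,b)$. Choose $c=0$ and $\omega_k=(\theta/3)^k$. In both settings, for all $f$ as in (1) and all $\gamma$, the minimizer $\mu$ of (5) yields a global minimizer $T_0\mu$ of $E_{\mathrm{MS}}$. More generally, $T_t\mu$ minimizes (6) for every $t\in[0,1)$.*

*Proof.* Conditions (S1) and (S2) imply (C1), and $d_f\ge0$ because $f\in H$.

Let $(a,b)\notin A$, and let $z$ be the smallest label charged by $m(a,b)$. By (S3), $z<a\wedge b$. The difference

$$u_k\big(\tfrac12(\delta_a+\delta_b)\big)-u_k\big(m(a,b)\big)$$

is zero for $k<z$, at least $\theta$ for $k=z$, and at least $-1$ for $k>z$. Since $u_k(\mu)$ is nonincreasing in $k$, every $\mu\in\Delta$ satisfies

$$d_{G_\mu}(a,b)\ge\omega_z\,u_z(\mu)\Big(\theta-\sum_{j\ge1}(\theta/3)^j\Big)\ge\tfrac12\theta\,\omega_z\,u_z(\mu).$$

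Taking $\mu=\delta_K$ gives (C2). In general the right-hand side is nonnegative, and it is positive if $\mu$ charges $a$. On $A$, every $d_h$ vanishes. Hence Lemma 2 applies. □

## 4 Necessity of the straightening law

**Theorem 2.** *A finite regular model has an exact pair $(Q,T)$ if and only if it has a straightening law. In that case $Q$ can be chosen quadratic and $T=T_0$.*

Sufficiency is the discrete case of Theorem 1. For the rest of this section, let $(Q,T)$ be an arbitrary exact pair.

Let $P(h)$ be the minimizer of $\langle h,\cdot\rangle+Q$ on $\Delta$. It depends continuously on $h$ and is characterized by

$$\mu=P(h)\iff\operatorname{supp}\mu\subset\operatorname{argmin}\big(h+\nabla Q(\mu)\big).\tag{7}$$

Exactness for a single variable gives $TP(h)\in\operatorname{argmin}h$ for $h\in H$.

Call $S\subset L$ *attained* if $S=\operatorname{argmin}h_S$ for some $h_S\in H$. Singletons are attained, and so is $L$, with $h_L=0$. Since $\nabla Q$ is bounded, we can scale $h_S$ so that $\mu_S:=P(h_S)$ is supported in $S$. At this state all labels of $S$ are tied, so a very weak interaction decides the result of the rounding. The next lemma exploits this.

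**Lemma 3.** *Let $\Psi\in\langle\Gamma\rangle$ have $r\ge2$ variables and let $S_1,\dots,S_r$ be attained. Let $a$ be a tuple charged by an optimal coupling for $\hat\Psi(\mu_{S_1},\dots,\mu_{S_r})$. Then, for every $i$ and every $b\in\prod_jS_j$,*

$$a_i\ \text{ minimizes }\ \Psi(a_{-i},\cdot)-\Psi(b_{-i},\cdot)\ \text{ on }S_i,$$

*where $a_{-i}$ is the tuple $a$ without its $i$-th entry.*

*Proof.* We may take $i=r$.

*Step 1: a finite family of minorants.* For every choice of nonempty sets $F_1,\dots,F_{r-1}\subset L$, fix a finite family of minorants whose maximum is $\hat\Psi$ on $\prod_{j<r}\Delta(F_j)\times\Delta$ and which satisfy

$$p_r(y)=\min_{z\in\prod_{j<r}F_j}\Big(\Psi(z,y)-\sum_{j<r}p_j(z_j)\Big).\tag{8}$$

Here $\Delta(F_j)$ is the face of $\Delta$ spanned by $F_j$. To obtain such a family, start with any finite family representing $\hat\Psi$, raise $p_r$ to (8), and lower each $p_j$ sufficiently outside $F_j$.

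*Step 2: one minorant is tight on a neighborhood.* For $\eta>0$ and $j<r$, put

$$h_j=h_{S_j}+\eta h_{b_j},\qquad \mu_j=P(h_j),\qquad F_j=\operatorname{supp}\mu_j.$$

Then $h_j\in\operatorname{int}H$ has the unique minimizer $b_j$. By (7), every $\mu_j'$ with support $F_j$ equals $P(h_j+\nabla Q(\mu_j)-\nabla Q(\mu_j'))$.

We may therefore perturb the $h_j$ by less than $\eta$, keeping these properties, so that $(\mu_1,\dots,\mu_{r-1})$ is generic in the following sense. Any two members of the family that agree at $(\mu_1,\dots,\mu_{r-1},\mu_{S_r})$ agree on all of $\prod_{j<r}\Delta(F_j)\times\{\mu_{S_r}\}$.

For two such members, the functions $\sum_{j<r}p_j$ differ by a constant on $\prod_{j<r}F_j$. By (8), their last components differ by the opposite constant, so they agree on $\prod_{j<r}\Delta(F_j)\times\Delta$. Members that are not tight at the generic point remain non-tight nearby. Consequently one member $p$ is tight at $(\mu_1,\dots,\mu_{r-1},P(h))$ for all $h$ in an open ball $B$ around $h_{S_r}$.

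*Step 3: the function $w:=\Psi(b_{-r},\cdot)-p_r$ is constant on $S_r$.* Let $h\in B\cap\operatorname{int}H$ and $y\in\operatorname{argmin}h$. Choose $\tau>0$ such that $h-\tau p_r\in H$ and $h_j-\tau p_j\in H$ for $j<r$. For small $s>0$, put $h_r=h+sh_y\in B$ and consider the instance

$$I(z)=\tau\Psi(z)+\sum_{j\le r}(h_j-\tau p_j)(z_j).$$

Its penalized relaxation is

$$\tau\Big(\hat\Psi(\mu')-\sum_j\langle p_j,\mu_j'\rangle\Big)+\sum_j\big(\langle h_j,\mu_j'\rangle+Q(\mu_j')\big).$$

Both parts are minimal at $\mu_j'=P(h_j)$, and $T$ maps this point to $(b_{-r},y)$. By exactness, $(b_{-r},y)$ minimizes $I$. In particular, $y$ minimizes $h_r+\tau w$. Letting $s\downarrow0$ with $\tau$ fixed, we find that $y$ minimizes $h+\tau w$. Since $y\in\operatorname{argmin}h$ was arbitrary, $w$ is constant on $\operatorname{argmin}h$.

For $h'$ near $h$ we have $\operatorname{argmin}h'\subset\operatorname{argmin}h$. The value of this constant is therefore locally constant in $h$, and hence constant on the convex set $B\cap\operatorname{int}H$. Every $y\in S_r$ minimizes $h_{S_r}+sh_y$, which lies in this set for small $s>0$. This proves the claim.

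*Step 4: passage to the limit.* Only finitely many minorants are available, so the same $p$ occurs along a sequence $\eta\downarrow0$. It is then tight at $(\mu_{S_1},\dots,\mu_{S_r})$, and complementary slackness gives $\sum_jp_j(a_j)=\Psi(a)$. Thus $a_r\in S_r$ minimizes $\Psi(a_{-r},\cdot)-p_r$. Step 3 completes the proof. □

The tuple in Lemma 3 depends on $\Psi$. We now remove this dependence.

**Lemma 4.** *The labels can be numbered so that, with $o(S):=\min S$,*

$$\psi(o(S),o(S'))+\psi(b,b')\le\psi(o(S),b')+\psi(b,o(S'))\tag{9}$$

*for all binary $\psi\in\langle\Gamma\rangle$, all attained $S,S'$, and all $b\in S$, $b'\in S'$.*

*Proof.* We first find some choice function $o(S)\in S$ that satisfies (9). Let $o_1,\dots,o_M$ be all choice functions, and suppose that each $o_k$ fails for some $\psi_k,S_k,S_k'$.

Introduce a variable $z_{v,S}$ for each $v\in\{0,1\}^M$ and each attained $S$. Define

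$$\Psi(z):=\sum_{k=1}^M\ \sum_{(v,v')}\psi_k\big(z_{v,S_k},z_{v',S_k'}\big),$$

where the inner sum runs over the pairs that first differ at position $k$, with $v_k=0$ and $v_k'=1$. Any two variables share at most one summand.

Apply Lemma 3, using the set $S$ for the variable $z_{v,S}$. The resulting tuple $a$ assigns to each $v$ a choice function $S\mapsto a_{v,S}$. Taking $b$ to differ from $a$ in one variable shows that every summand satisfies (9), with its two entries of $a$ in place of $o(S)$ and $o(S')$. Hence two vertices that first differ at position $k$ cannot both be assigned $o_k$.

So one of the halves $\{v_1=0\}$, $\{v_1=1\}$ avoids $o_1$. One half of that half also avoids $o_2$, and so on. After $M$ steps we reach a vertex that avoids every choice function, a contradiction.

Fix a choice function $o$ satisfying (9). Let $\mathcal M$ be the set of all functions $\psi(o(S),\cdot)-\psi(b,\cdot)$ with $b\in S$. By (9), each of them attains its minimum over any attained $S'$ at $o(S')$. Choose finitely many members that separate all pairs of labels separated by $\mathcal M$, and number the labels so that the sum of these members is nondecreasing.

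Each chosen member then has the same value at $\min S$ as at $o(S)$. Therefore so does every member of $\mathcal M$. Applied to $\psi(o(L),\cdot)-\psi(y,\cdot)$, this shows that $\psi(y,\min S)-\psi(y,o(S))$ does not depend on $y$. The same holds with the two arguments exchanged. We may thus replace $o(S)$ and $o(S')$ by $\min S$ and $\min S'$ in (9). □

Let $\sqsubseteq$ be the transitive closure of the relations $\min S\sqsubseteq b$, where $S$ is attained and $b\in S$. It is a partial order contained in $\le$. Let $A$ be the set of $\sqsubseteq$-comparable pairs.

**Lemma 5.** *Let $\psi\in\langle\Gamma\rangle$.*

*(i) If all $(\alpha_i,\beta_i)\in A$, then $\psi(\alpha\wedge\beta)+\psi(\alpha\vee\beta)\le\psi(\alpha)+\psi(\beta)$.*

*(ii) If $\alpha\sqsubseteq\beta$ componentwise, then the smallest minimizer $y_0$ of the unary function $\psi(\alpha,\cdot)$ satisfies $y_0\sqsubseteq y$ for every minimizer $y$ of $\psi(\beta,\cdot)$.*

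*Proof.* Fixing variables preserves $\langle\Gamma\rangle$, so we can sum (9) along chains, one coordinate at a time. This shows that $\psi(\alpha,\cdot)-\psi(\beta,\cdot)$ is nondecreasing for $\sqsubseteq$ whenever $\alpha\sqsubseteq\beta$. Summing once more over coordinates gives (i).

For (ii), let $f_s=(1-s)\psi(\alpha,\cdot)+s\psi(\beta,\cdot)\in H$ for $0\le s\le1$. The set $S_s=\operatorname{argmin}f_s$ is attained and changes only finitely often. Put $y_s=\min S_s$.

For $s'$ near $s$ we have $S_{s'}\subset S_s$, and hence $y_s\sqsubseteq y_{s'}$. If also $s'<s$, then $f_{s'}=f_s+(s-s')(f_0-f_1)$, and $y_s$ minimizes $f_0-f_1$ on $S_s$. In this case $y_{s'}=y_s$. So $y_s$ is nondecreasing for $\sqsubseteq$, and $y_0\sqsubseteq y_1\sqsubseteq y$. □

*Proof of Theorem 2.* If $A=L^2$, Lemma 5(i) gives the law. Otherwise fix $x=(a,b)\notin A$. Let $\mathcal P$ be the finite set of pairs $(g,g')$ of operations with $g|_A=\wedge$ and $g'|_A=\vee$. Call such a pair *good* if $g(x)<a\wedge b$.

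We claim that some distribution on $\mathcal P$ charges a good pair and satisfies

$$\mathbb E\big[\phi(g(\alpha,\beta))+\phi(g'(\alpha,\beta))\big]\le\phi(\alpha)+\phi(\beta)$$

for all $\phi\in\Gamma$ and all tuples $\alpha,\beta$.

These are finitely many inequalities. Regard operations as labelings of $V=L^2$, and let $\pi_1,\pi_2$ be the two projections. If the claim fails, Farkas' lemma provides nonnegative multipliers, that is, an instance $I$ on $V$, such that

$$I(g)+I(g')\ge I(\pi_1)+I(\pi_2)\quad\text{on }\mathcal P,\tag{10}$$

with strict inequality for good pairs.

Let $\psi$ arise from $I$ by minimizing over the variables outside $A\cup\{x\}$, and let $\psi_0$ arise by also minimizing over $x$. Put $\alpha=\pi_1|_A$ and $\beta=\pi_2|_A$. Choose $(g,g')\in\mathcal P$ minimizing $I(g)+I(g')$, with $g(x)$ as small as possible. By Lemma 5(i),

$$I(g)+I(g')=\psi_0(\alpha\wedge\beta)+\psi_0(\alpha\vee\beta)\le\psi_0(\alpha)+\psi_0(\beta)\le I(\pi_1)+I(\pi_2).$$

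By (10), equality holds throughout. Hence $(g,g')$ is not good, $a$ minimizes $\psi(\alpha,\cdot)$, and $b$ minimizes $\psi(\beta,\cdot)$. Lemma 5(ii) now gives $g(x)\sqsubseteq a$ and $g(x)\sqsubseteq b$. Since $a$ and $b$ are incomparable, $g(x)<a\wedge b$. So the pair is good after all, and this contradiction proves the claim.

Average the resulting distributions over all $x\notin A$. Sample a pair and choose one of its two operations by a fair coin. This random operation satisfies (S1)–(S3). □

*Remark 2.* The proof treats $\Psi$ as a single term, which is why Definition 1 refers to $\langle\Gamma\rangle$. Every class defined by an inequality of the form (S1) is already closed. Theorem 2 makes no claim about other liftings, or about functionals that need to work for only one way of splitting the energy into terms.

## 5 Indicator functions with a margin

Call $\Gamma$ *frustrated* if some binary $\psi\in\langle\Gamma\rangle$ has $\operatorname{argmin}\psi=\{(a,b),(b,a)\}$ with $a\ne b$. A frustrated model with rational terms is NP-hard [14, Lemmas 1 and 2]. For all other regular models, the 2-phase recipe works if the data leave room for the quadratic term.

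**Theorem 3.** *Let $\Gamma$ be regular and not frustrated. Then $L$ has a numbering with the following property, in both settings. Choose $c=\frac12$ and $\omega_k=1$, and suppose that*

$$\operatorname{dist}_\infty\big(f(x,\cdot),\,\mathbb R^L\setminus H\big)>\tfrac12(K-1)\gamma(x)\quad\text{a.e.}$$

*If $\mu$ minimizes (5), then $T_{1/2}\mu$ is a global minimizer of $E_{\mathrm{MS}}$.*

*Proof.* Let $A$ consist of the pairs $(a,b)$ with $a,b\in\operatorname{argmin}h$ for some $h\in\operatorname{int}H$. Perturbing $h$, we may require $\operatorname{argmin}h=\{a,b\}$. The pairs in $A$ with $a\ne b$ will be called arcs.

*The numbering.* For two arcs, write $(a,b)\sim(a',b')$ if some $\psi\in\langle\Gamma\rangle$ satisfies

$$\psi(a,a')+\psi(b,b')<\psi(a,b')+\psi(b,a').$$

Equivalently, some $\psi\in\langle\Gamma\rangle$ has exactly the minimizers $(a,a')$ and $(b,b')$. To see this, add unary functions that make $\psi$ zero at these two points and positive at the other two. Then add large multiples of interior data terms minimized exactly on $\{a,b\}$ and $\{a',b'\}$. The total unary additions lie in $H$.

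The relation $\sim$ is symmetric and invariant under reversing both arcs. It is also transitive: add two witnesses of the second kind and minimize over the middle variable. By assumption, no arc is related to its reverse. So the classes of $\sim$ come in pairs of distinct opposite classes, and we declare one class of each pair positive.

For a positive arc $e=(a,b)$, let $\psi_e$ witness $e\sim e$. The function $\psi_e(a,\cdot)-\psi_e(b,\cdot)$ increases strictly along $e$. It decreases along no positive arc, since $e$ would otherwise be related to the reverse of that arc. Number the labels so that the sum of these functions is nondecreasing. Then every positive arc $(a,b)$ has $a<b$.

Consequently, arcs with $a<b$ and $a'<b'$ never satisfy $(a,b)\sim(b',a')$. This is the inequality in (C1) for two variables. Fixing variables and summing gives it in general.

*The random operation.* Let $(a,b)\notin A$. The convex cone $\{v:v(a)=v(b)=\min v\}$ misses $\operatorname{int}H$. Hence some $z\ne0$ has $\langle z,\cdot\rangle\ge0$ on this cone and $\langle z,\cdot\rangle\le0$ on $H$. The entries of $z$ sum to zero and are nonnegative outside $\{a,b\}$. After scaling $z$, we have $\mu':=\frac12(\delta_a+\delta_b)+z\in\Delta$.

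There is a random operation satisfying (S1) for which $g(a,b)$ has distribution $\mu'$. By the minimax theorem and compactness, it suffices to find, for each instance $I$ on $L^2$, a random $g$ with this marginal and $\mathbb E\,I(g)\le\frac12(I(\pi_1)+I(\pi_2))$. Put $h(y)=\min\{I(g):g(a,b)=y\}$, so that $h\in H$. Sampling $y$ from $\mu'$ and extending it optimally gives

$$\mathbb E\,I(g)=\langle h,\mu'\rangle\le\tfrac12\big(h(a)+h(b)\big)\le\tfrac12\big(I(\pi_1)+I(\pi_2)\big).$$

Mix these random operations over all $(a,b)\notin A$. If there are no such pairs, use a uniformly random projection. Each linear functional $h\mapsto d_h(a,b)$ is nonnegative on $H$.

- Outside $A$, it is positive on $\operatorname{int}H$, because $\langle z,\cdot\rangle$ is negative there.
- On $A$, it vanishes at an interior point of $H$, and hence identically.

This gives (C2) and the rest of (C1). Finally, $|G_\mu|\le(K-1)/2$, so $f+\gamma G_\mu\in\operatorname{int}H$ a.e., and Lemma 2 applies. □

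## 6 Examples

**Example 1 (lattices and semilattices).** Let $L$ be any finite lattice, numbered by a linear extension. Let $A$ be the comparable pairs, and let $g$ be the lattice meet or join with equal probability. This is a straightening law for all submodular terms, so Theorem 1 applies with $\omega_k=6^{-k}$. Distributivity is not needed.

The join can be replaced by any random operation that returns the larger of two comparable labels. Theorem 1 therefore also covers the $k$-submodular, skew bisubmodular and weakly tree-submodular models of [13, Section 3.2], and Hirai's submodular functions on modular semilattices [18].

The path metric of the covering graph of a modular semilattice is itself submodular [18]. It can thus serve as the surface tension in the continuous setting, with arbitrary submodular data. Special cases are:

- ordered phases with arbitrary data;
- the Vese–Chan model on $\{0,1\}^m$ with submodular data;
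- a background $1$ and any number of objects, with $\sigma(1,a)=1$, $\sigma(a,b)=2$ and $f_a+f_b\ge2f_1$ for distinct objects $a,b$.

**Example 2 (a tractable model without an exact pair).** On $L=\{0,1,2,3\}$, let $\Gamma$ consist of the unary terms $|a-j|$ for $j\in L$ and the binary terms

$$\psi_k(a,b)=|a+b-2k|,\qquad k=1,2.$$

This model is finite and regular. Let $g(a,b)$ be $(a+b)/2$, where one fair coin decides whether all half-integers are rounded to the even or to the odd neighbor.

Both roundings are monotone and commute with $s\mapsto2k-s$. They therefore preserve each of the inequalities $s+s'\le2k$ and $s+s'\ge2k$. They also preserve the mean, so (S1) follows from convexity. Since $g$ is commutative, the model is not frustrated, and its standard relaxation has the correct optimal value [13, Theorem 5].

In a straightening law, however, the first label $o$ of the numbering is compatible with every label, by (S3). Hence

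$$\psi_k(o,o)+\psi_k(b,b)\le2\psi_k(o,b)\quad\text{for all }b.$$

This fails for $k=1$, $b=2-o$ if $o$ is even, and for $k=2$, $b=4-o$ if $o$ is odd. By Theorem 2, no pair $(Q,T)$ is exact in the sense of Definition 1. In particular, the margin in Theorem 3 cannot be omitted.

**Example 3 (the constraint can be unavoidable).** Let $L=\{1,2,3\}$, and let $\Gamma$ consist of $\psi(a,b)=-ab$ and finitely many generators of the cone of all unary functions. By Example 1, exact pairs exist. Take any one of them.

If an optimal coupling for $\hat\psi(\mu_L,\mu_L)$ charges $(a,a')$, then by Lemma 3 the label $a'$ minimizes $y\mapsto(b-a)y$ for every $b$. This is impossible for $a=2$, so $\mu_L$ does not charge the middle label. For the data $f=(0,1,0)$, condition (7) then shows that $P(f)=\mu_L$ and that $f+\nabla Q(\mu_L)$ is not constant. So the simplex constraint has a nonzero multiplier, whichever exact pair is used. In this model strict convexity carries over from [1], but no smooth exact penalty makes the constraint superfluous.
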